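# Optimal Variance Reduction under Unequal Upper and Lower Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic mirror descent for nonconvex composite problems is often analyzed with an upper smoothness constant $\bar L$, a lower smoothness constant $\underline L$, and a weak convexity modulus $\alpha$ of the regularizer. We ask how the cost of variance reduction depends on each of them. Consider an average of $n$ functions with initial gap $\Delta$, and let $\underline L\ge\bar L/n$. Without a regularizer, the optimal number of component gradients needed to find an $\varepsilon$-stationary point is of order $n+\min\{n\bar L,\sqrt{n\bar L\underline L}\}\,\Delta\varepsilon^{-2}$. With a regularizer and $\alpha\le\bar L$, it is of order $n+\sqrt{n(\bar L+\underline L)(\underline L+\alpha)}\,\Delta\varepsilon^{-2}$. The lower bounds hold for all randomized algorithms. They match the upper bounds up to absolute constants and at most a logarithm in the additive term $n$. In particular, under upper smoothness alone, no incremental method improves on gradient descent in the worst case.

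**Keywords:** Variance reduction, Stochastic mirror descent, Smooth adaptable functions, Weak convexity, Oracle complexity.

## 1 Introduction

Many data fitting problems take the form
$$
\min_{x\in\mathbb R^d}\ \Phi(x)=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}
$$
where the $f_i$ are differentiable and $h$ is $\alpha$-weakly convex. Suppose that the curvature of every $f_i$ lies in $[-\underline L,\bar L]$.

The two endpoints can have very different sizes. In a block subproblem of generalized CP decomposition [3], the Gaussian and logistic losses have $\underline L=0$. Under the Bernoulli odds loss, by contrast, every zero entry contributes a concave term $\log(1+m)$. The negative log-likelihood of a unit-variance Gaussian mixture, as a function of the means, has $\bar L=1$ and no finite $\underline L$.

Liu, Wang, Cui and Xia [1] proposed the inertial stochastic mirror descent method iTableSMD for generalized CP decomposition. Following Mukkamala et al. [2], they keep the constants apart: $\bar L$ and $\alpha$ restrict the stepsize, while $\underline L$ restricts the extrapolation. Their variance bounds, however, use a two-sided Lipschitz constant, which merges $\bar L$ and $\underline L$ again. This suggests a question: *what is the true price of each constant for a variance-reduced method?*

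We compare bounds through the coefficient of $\Delta\varepsilon^{-2}$, where $\Delta$ bounds the initial objective gap. Gradient descent gives $n\bar L$ when $h=0$. Methods based on the SARAH estimator [4], such as SPIDER [5], PAGE [6] and ProxSARAH [7], give $\sqrt n\max\{\bar L,\underline L\}$. Allen-Zhu [8] obtained bounds for SVRG-type methods that involve the product of the upper and lower constants. For $\underline L\le\bar L$, Lan and Yang [9] obtained $n\underline L+\sqrt{n\bar L\underline L}$ up to logarithms. In the same regime, Condat and Richtárik [10] showed that PAGE admits stepsizes of order $1/(\bar L+\sqrt{n\bar L\underline L})$.

The classical lower bound [5] concerns mean-squared smoothness and does not apply to individual curvature bounds. For individual bounds with $\underline L\le\bar L$, Zhou and Gu [11] proved $\min\{\bar L,\sqrt{n\bar L\underline L}\}$ for linear-span methods. Recently, Peng, Tang and Jia [12] settled the symmetric case $\bar L=\underline L=L$ by proving $\sqrt nL$ for randomized algorithms. Table 1 shows the remaining gaps.

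**Table 1.** Coefficient of $\Delta\varepsilon^{-2}$ for $h=0$. The earlier bounds are the best known to us, with initialization terms omitted.

| Regime | Earlier lower bound | Earlier upper bound | Optimal order (Theorem 4) |
|---|---|---|---|
| $\bar L/n\le\underline L\le\bar L$ | $\max\{\bar L,\sqrt n\,\underline L\}$ [11, 12] | $\sqrt{n\bar L\underline L}$ [10] | $\sqrt{n\bar L\underline L}$ |
| $\bar L\le\underline L\le n\bar L$ | $\sqrt n\,\bar L$ [12] | $\min\{n\bar L,\sqrt n\,\underline L\}$ [5, 6] | $\sqrt{n\bar L\underline L}$ |
| $\underline L\ge n\bar L$ | $\sqrt n\,\bar L$ [12] | $n\bar L$ | $n\bar L$ |

For example, when $\underline L=\sqrt n\,\bar L$, the coefficient was known to lie between $n^{1/2}\bar L$ and $n\bar L$. It is $n^{3/4}\bar L$.

The contributions of this paper are the following.

1. We prove the lower bound $\min\{n\bar L,n\underline L,\sqrt{n\bar L\underline L}\}$ for all randomized algorithms. One construction covers every row of Table 1 and contains the symmetric bound of [12].
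2. For $\underline L\ge\bar L$, we prove a matching upper bound. Mirror descent with the SARAH estimator keeps the stepsize $1/(2\bar L)$ however large $\underline L$ is, because negative curvature pays for the variance that it creates.
3. For regularized problems, with the stationarity notion of [1], we determine the optimal coefficient $\sqrt{n(\bar L+\underline L)(\underline L+\alpha)}$.

Section 2 fixes the problem class, and Section 3 states the algorithm. Section 4 proves the upper bounds. Section 5 proves the lower bounds and the main theorem, and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line. For differentiable $g$, let
$$D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$

**Definition 1** ([2]). The pair $(g,\psi)$ is *$(\bar L,\underline L)$-smooth adaptable* if $-\underline LD_\psi\le D_g\le\bar LD_\psi$ everywhere.

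**Definition 2.** A point $x$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial\Phi(x))\le\varepsilon$. Here $\partial\Phi(x)=\nabla f(x)-\alpha x+\partial(h+\frac\alpha2\|\cdot\|^2)(x)$.

### 2.1 Problem class and oracle model

**Assumption 1.** Let $\bar L>0$, $\underline L\ge0$ and $0\le\alpha\le\bar L$.

- (i) The function $h$ is proper and lower semicontinuous, and $h+\frac\alpha2\|\cdot\|^2$ is convex.
- (ii) The kernel $\psi$ is $1$-strongly convex, and $\nabla\psi$ is $M$-Lipschitz on $\mathbb R^d$.
- (iii) Every pair $(f_i,\psi)$ is $(\bar L,\underline L)$-smooth adaptable on $\mathbb R^d$.
- (iv) The starting point satisfies $\Phi(x^0)-\inf\Phi\le\Delta$.

These conditions are modeled on [1, Assumption 1]. We impose (iii) on each component, and we require only $\Phi$ to be bounded below. Throughout, we write
$$W=\bar L+\underline L,\qquad \tau=\underline L+\alpha\le W .$$

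An algorithm knows $h$, $\psi$, $x^0$ and all constants. A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. Queries and the output may be arbitrary measurable functions of earlier answers and a random seed.

**Definition 3.** Let $\psi=\frac12\|\cdot\|^2$. Then $\mathsf Q_{\rm reg}$ is the least query budget with which some algorithm returns an $\varepsilon$-stationary point with probability at least $1/2$, on every instance of Assumption 1 in every dimension. The same quantity for instances with $h=0$ is $\mathsf Q_0$.

**Remark 1.** Condition (ii) gives $\frac12\|x-y\|^2\le D_\psi(x,y)\le\frac M2\|x-y\|^2$. Euclidean lower bounds therefore hold for every admissible kernel, and Euclidean upper bounds hold up to a factor $M$. The lower bounds also cover inertial and block-randomized methods, since a partial gradient of $f_i$ can be read from one query.

### 2.2 Smooth convex functions

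We use the following standard fact [15, Theorem 2.1.5]. If $0\le D_g(x,y)\le\frac L2\|x-y\|^2$ for all $x,y$, then
$$\|\nabla g(x)-\nabla g(y)\|^2\le 2L\,D_g(x,y), \tag{2}$$
$$\|\nabla g(x)-\nabla g(y)\|^2\le L\langle\nabla g(x)-\nabla g(y),x-y\rangle. \tag{3}$$

## 3 Variance-reduced stochastic mirror descent

The optimal rates are attained by a known iteration: the single-block case of iTableSMD with the SARAH estimator and no inertia. For the Euclidean kernel and $h=0$, it is PAGE [6].

> **Algorithm 1.**
>
> **Input:** $x^0$, stepsize $\eta$, batch size $B$, and probabilities $p_k$. Set $v^0=\nabla f(x^0)$.
>
> For $k=0,\dots,K-1$:
>
> 1. Compute $x^{k+1}=\arg\min_u\{h(u)+\langle v^k,u-x^k\rangle+\eta^{-1}D_\psi(u,x^k)\}$.
> 2. With probability $p_k$, *refresh* by setting $v^{k+1}=\nabla f(x^{k+1})$.
> 3. Otherwise, draw $i_1,\dots,i_B$ independently and uniformly, and set
> $$v^{k+1}=v^k+\frac1B\sum_{l=1}^B\big(\nabla f_{i_l}(x^{k+1})-\nabla f_{i_l}(x^k)\big).$$

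We always take $\eta\alpha<1$, so the subproblem has a unique solution. Iteration $k$ uses at most $2B+np_k$ queries in expectation.

Write $e^k=v^k-\nabla f(x^k)$. Let $\mathbb E_k$ denote expectation given the history up to $v^k$, which determines $x^{k+1}$. Put $\delta_i=\nabla f_i(x^{k+1})-\nabla f_i(x^k)$, and let $\bar\delta$ be the mean of the $\delta_i$. Independence of the samples gives
$$
\mathbb E_k\big[\|e^{k+1}\|^2\mid\text{no refresh}\big]=\|e^k\|^2+\frac1{Bn}\sum_{i=1}^n\|\delta_i-\bar\delta\|^2. \tag{4}
$$

## 4 Convergence analysis

### 4.1 Large lower curvature

Let $g_i=\bar L\psi-f_i$ and $g=\bar L\psi-f$. These functions are convex. The usual descent argument discards the nonnegative term $D_g$, but we keep it. Define the stationarity gap
$$\mathcal E(x)=\sup_u\{h(x)-h(u)-\langle\nabla f(x),u-x\rangle-3\bar LD_\psi(u,x)\}\ge0 .$$
For $h=0$ and the Euclidean kernel, $\mathcal E(x)=\|\nabla f(x)\|^2/(6\bar L)$.

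**Lemma 1.** *Suppose Assumption 1 holds and $\eta=1/(2\bar L)$. Then*
$$\Phi(x^{k+1})\le\Phi(x^k)-\mathcal E(x^k)+\bar L^{-1}\|e^k\|^2-D_g(x^{k+1},x^k), \tag{5}$$
$$\mathbb E_k\|e^{k+1}\|^2\le(1-p_k)\Big(\|e^k\|^2+\frac{2MW}{B}D_g(x^{k+1},x^k)\Big). \tag{6}$$

*Proof.* Write $x=x^k$ and $x^+=x^{k+1}$. By the definition of $g$,
$$f(x^+)=f(x)+\langle\nabla f(x),x^+-x\rangle+\bar LD_\psi(x^+,x)-D_g(x^+,x).$$
For every $u$, minimality of $x^+$ gives
$$h(x^+)+\langle v^k,x^+-x\rangle+2\bar LD_\psi(x^+,x)\le h(u)+\langle v^k,u-x\rangle+2\bar LD_\psi(u,x).$$
Add these relations, and apply
$$|\langle e^k,z-x\rangle|\le\frac{\|e^k\|^2}{2\bar L}+\bar LD_\psi(z,x)$$
with $z=x^+$ and $z=u$. Taking the infimum over $u$ proves (5).

The vectors $\delta_i$ and $-(\nabla g_i(x^+)-\nabla g_i(x))$ differ by a vector independent of $i$, so they have the same variance. Moreover, $0\le D_{g_i}\le WD_\psi$, so (2) applies to $g_i$ with $L=MW$. Hence
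$$\frac1n\sum_i\|\delta_i-\bar\delta\|^2\le\frac1n\sum_i\|\nabla g_i(x^+)-\nabla g_i(x)\|^2\le2MW\,D_g(x^+,x).$$
Together with (4), this proves (6). ∎

**Theorem 1.** *Under Assumption 1, take*
$$\eta=\frac1{2\bar L},\qquad B=\min\Big\{n,\Big\lceil\sqrt{2nMW/\bar L}\,\Big\rceil\Big\},\qquad p_k=p=\frac Bn .$$
*Then Algorithm 1 uses at most $n+3BK$ queries in expectation, and*
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\,\mathcal E(x^k)\le\frac\Delta K .$$

*Proof.* Let $\Psi_k=\Phi(x^k)+\|e^k\|^2/(p\bar L)$. Lemma 1 gives
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\mathcal E(x^k)-\Big(1-\frac{2(1-p)MW}{pB\bar L}\Big)D_g(x^{k+1},x^k).$$
The factor in parentheses is nonnegative, because either $p=1$ or $pB\ge2MW/\bar L$. Sum over $k$, using $\Psi_0=\Phi(x^0)$ and $\Psi_K\ge\inf\Phi$. ∎

### 4.2 Small lower curvature and weakly convex regularizers

In this subsection $\psi=\frac12\|\cdot\|^2$. Replace $f_i$ by $f_i-\frac\alpha2\|\cdot\|^2$ and $h$ by $h+\frac\alpha2\|\cdot\|^2$, and run Algorithm 1 on the new splitting. The objective is unchanged. Now $h$ is convex, and $f_i+\frac\tau2\|\cdot\|^2$ is convex and $W$-smooth.

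For unregularized problems, the use of cocoercivity to control the estimator goes back to [4, 10]. We extend it to the proximal step. We also refresh more often at the start, which removes any dependence on the initial gradient.

Set
$$\eta=\frac1{16\max\{W,\sqrt{nW\tau}\}},\qquad B=1,\qquad p_k=\frac1{q_k},\qquad q_k=\min\Big\{n,1+\frac k{16}\Big\}, \tag{7}$$
and put $q_{-1}=1$ and $\theta=\eta W\le1/16$. Define
$$G^k=\frac{x^k-x^{k+1}}\eta,\qquad P^{k+1}=G^k-v^k+\nabla f(x^{k+1}),\qquad V_k=\|e^k\|^2+\theta\|G^k\|^2 .$$
Since $G^k-v^k\in\partial h(x^{k+1})$, we have $P^{k+1}\in\partial\Phi(x^{k+1})$.

**Lemma 2.** *The Lyapunov sequence $\Psi_k=\Phi(x^k)+\eta q_{k-1}V_k$ satisfies*
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\frac\eta{12}\|P^{k+1}\|^2 .$$

*Proof.* Let $u=x^{k+1}-x^k=-\eta G^k$ and $a_i=\delta_i+\tau u$. By (3), $\|a_i\|^2\le W\langle a_i,u\rangle$. This is equivalent to $\|a_i-\frac W2u\|\le\frac W2\|u\|$. Since $0\le\tau\le W$, it follows that $\|\delta_i\|\le W\|u\|$. Also $\langle a_i,u\rangle\ge0$, so
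$$\|\delta_i\|^2\le\|a_i\|^2+\tau^2\|u\|^2\le-\theta\langle\delta_i,G^k\rangle+2\eta^2W\tau\|G^k\|^2. \tag{8}$$
From $P^{k+1}=G^k-e^k+\bar\delta$ we obtain
$$\|P^{k+1}\|^2\le\big((1+\theta)\|G^k\|+\|e^k\|\big)^2\le3\big(\|G^k\|^2+\|e^k\|^2\big). \tag{9}$$
Convexity of $h$ and upper smoothness of $f$ give
$$\Phi(x^{k+1})-\Phi(x^k)\le\langle G^k-e^k,u\rangle+\frac W2\|u\|^2\le-\frac{15\eta}{32}\|G^k\|^2+\frac\eta2\|e^k\|^2. \tag{10}$$

The proximal map is nonexpansive, so
$$\|G^{k+1}\|\le\|G^k+v^{k+1}-v^k\| .$$
After a refresh, this yields $V_{k+1}\le\theta\|P^{k+1}\|^2$. If index $i$ is sampled instead, it combines with (8) to yield
$$\theta\|G^{k+1}\|^2\le(\theta+4\eta^2W\tau)\|G^k\|^2-(2-\theta)\|\delta_i\|^2 .$$
Averaged over $i$, the last term absorbs the variance in (4). Since $4\eta^2W\tau\le1/(64n)$,
$$\mathbb E_k[V_{k+1}\mid\text{no refresh}]\le V_k+\frac{\|G^k\|^2}{64n}.$$

Combine the two cases, using $q_k\le n$ and $q_k-1\le q_{k-1}-\frac{15}{16}$:
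$$q_k\mathbb E_kV_{k+1}\le q_{k-1}V_k-\frac{15}{16}\|e^k\|^2+\frac1{64}\|G^k\|^2+\frac1{16}\|P^{k+1}\|^2 .$$
Multiplying by $\eta$ and adding (10) gives
$$\mathbb E_k\Psi_{k+1}-\Psi_k\le-\frac{7\eta}{16}\big(\|G^k\|^2+\|e^k\|^2\big)+\frac\eta{16}\|P^{k+1}\|^2 .$$
The claim follows from (9). ∎

**Theorem 2.** *Suppose Assumption 1 holds with the Euclidean kernel. With the splitting above and the parameters (7), Algorithm 1 uses at most $3K+Cn\log(2n)$ queries in expectation, and*
$$\frac1K\sum_{k=1}^K\mathbb E\operatorname{dist}(0,\partial\Phi(x^k))^2\le\frac{384\max\{W,\sqrt{nW\tau}\}\,\Delta}{K}.$$

*Proof.* Since $e^0=0$, inequality (10) gives $\eta\|G^0\|^2\le32\Delta/15$. Thus $\Psi_0-\inf\Phi\le2\Delta$, and summing Lemma 2 gives the estimate. The query count follows from
$$\sum_{k<K}p_k\le\frac Kn+\sum_{k<16n}\frac{16}{16+k}. \qquad ∎$$

## 5 Lower complexity bounds

The hard instance is a chain of layers. Each layer has a scalar *key* and $m$ further coordinates. Each of these $m$ coordinates can be discovered only through one random component, its *owner*. More than half of them must be found before the next key appears, which costs order $n$ queries.

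An owner carries curvature of order $n/\sqrt m$ with a prescribed sign. All remaining curvature has order $\sqrt m$. The product of the two bounds is always $n$, and $m$ sets their ratio. The key makes the owner's term a convex or concave function of a single linear form, which vanishes until its layer is reached.

Chains with a random embedding and a radial truncation come from Carmon et al. [13]. Rare revelation of the next coordinate appears in Arjevani et al. [14]. Spreading one link over many components is in the spirit of [12].

### 5.1 A chain with signed curvature

Fix two nondecreasing $C^\infty$ functions:

- $\sigma:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$;
- $\chi:\mathbb R\to[-2,2]$, equal to the identity on $[-1,1]$, with compactly supported derivative.

Put
$$\varphi(u)=\int_0^u\sigma(r-3)\,dr,\qquad\zeta(y)=12+6\chi(y/6).$$
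Then $\varphi$ is convex, vanishes on $(-\infty,3]$, and has slope $1$ on $[4,\infty)$.

Let $1\le m\le n$ and $T\ge1$ be integers, and let $s\in\{-1,1\}$. For $y\in\mathbb R$ and $z\in\mathbb R^m$, define
$$\Gamma(z)=\sigma\Big(\frac1m\sum_{j=1}^m\sigma(\sqrt m\,z_j)\Big),\qquad
H(y,z)=\frac1m\sum_{j=1}^m\int_{-2}^{\chi(\sqrt m z_j)}\varphi'\Big(y-\frac{sr}{\sqrt m}\Big)dr .$$
Write $w=(y_t,z_t)_{t=1}^T\in\mathbb R^{T(m+1)}$, $\Gamma_0=1$ and $\Gamma_t=\Gamma(z_t)$. Given injections $\pi_t:\{1,\dots,m\}\to\{1,\dots,n\}$, set
$$F(w)=-\sum_{t=1}^T\big[\Gamma_{t-1}\zeta(y_t)+H(y_t,z_t)\big],$$
$$F_i(w)=F(w)+\frac s{\sqrt m}\sum_{t=1}^T\sum_{j=1}^m\big(n\mathbf 1_{\{\pi_t(j)=i\}}-1\big)\varphi(y_t-sz_{t,j}). \tag{11}$$

A *state* is a pair $(t,S)$ with $1\le t\le T$ and $S\subseteq\{1,\dots,m\}$. Its *hidden coordinates* are the $z_{t,j}$ with $j\notin S$, together with all coordinates of the later layers. Let $\mathcal B(t,S)$ be the open box on which every hidden coordinate has absolute value less than $1/(2\sqrt m)$. The other coordinates are unrestricted.

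**Lemma 3.** *The following statements hold.*

*(i) The average of the $F_i$ is $F$, and $-28T\le F\le0$. Moreover,*
$$\|\nabla F\|\le C\sqrt T,\quad\|\nabla^2F\|\le C,\quad\|\nabla F_i\|\le Cn\sqrt T,\quad-C\sqrt m\,I\preceq s\nabla^2F_i\preceq\frac{Cn}{\sqrt m}I .$$

*(ii) If $\Gamma_T<1$, then $\|\nabla F(w)+w/12\|>1/24$.*

*(iii) Let $|S|\le m/2$. On $\mathcal B(t,S)$ we have $\Gamma_T=0$. On the same box, the derivative of $F_i$ in every hidden coordinate vanishes, except possibly in a coordinate $z_{t,j}$ with $\pi_t(j)=i$.*

*Proof.* (i) Each coefficient in (11) averages to zero over $i$. The range of $F$ follows from $0\le\Gamma\le1$, $0\le\zeta\le24$ and $0\le H\le4$.

Both $H$ and the inner average in $\Gamma$ have the form $\frac1m\sum_jb(y,\sqrt mz_j)$, where the derivatives of $b$ up to order two are bounded by absolute constants. In a direction $(\dot y,\dot z)$, the first and second derivatives of such an average are bounded by
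$$\frac Cm\sum_j(|\dot y|+\sqrt m|\dot z_j|)\le C(|\dot y|+\|\dot z\|),\qquad\frac Cm\sum_j(\dot y^2+m\dot z_j^2)=C(\dot y^2+\|\dot z\|^2),$$
respectively. Hence each summand of $F$ has bounded gradient and Hessian. Each layer occurs in at most two summands, which gives the bounds for $F$.

Since $0\le\varphi'\le1$, the gradient of $F_i-F$ has norm at most $Cn$ in each layer. Finally,
$$s\nabla^2(F_i-F)[\dot w,\dot w]=\frac1{\sqrt m}\sum_{t,j}\big(n\mathbf 1_{\{\pi_t(j)=i\}}-1\big)\varphi''(y_t-sz_{t,j})(\dot y_t-s\dot z_{t,j})^2,$$
with $0\le\varphi''\le C$. The terms with coefficient $-1$ contribute between $-C\sqrt m\|\dot w\|^2$ and $0$. Component $i$ owns at most one coordinate per layer, so the terms with coefficient $n$ contribute between $0$ and $Cn\|\dot w\|^2/\sqrt m$.

(ii) The functions $\Gamma$, $\zeta$ and $H$ are nonnegative and nondecreasing in each variable. Every term of $F$ therefore has nonpositive partial derivatives. Let $t$ be the first index with $\Gamma_t<1$, so that $\Gamma_{t-1}=1$.

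If $|y_t|\le6$, then $\zeta'(y_t)=1$ and $\partial_{y_t}F+y_t/12\le-1/2$. If $y_t<-6$, the same bound follows from $\partial_{y_t}F\le0$.

Suppose now that $y_t>6$. Since $\Gamma_t<1$, more than $m/4$ indices satisfy $\sqrt mz_{t,j}<1$. For each of them,
$$\partial_{z_{t,j}}F+\frac{z_{t,j}}{12}\le-\frac1{12\sqrt m}.$$
Indeed, this is immediate if $\sqrt mz_{t,j}<-1$. Otherwise it follows from $\partial_{z_{t,j}}H=\varphi'(y_t-sz_{t,j})/\sqrt m=1/\sqrt m$. Summing squares proves (ii).

(iii) Let $w\in\mathcal B(t,S)$. For $r\ge t$, at most $m/2$ of the numbers $\sigma(\sqrt mz_{r,j})$ are nonzero, so $\Gamma_r=0$. For $r>t$, all arguments of $\varphi$ and $\varphi'$ in layer $r$ are below $3$. Thus all summands of $F$ and of (11) with index $r>t$ vanish on the box.

It remains to consider $z_{t,j}$ with $j\notin S$. Here $\chi$ acts as the identity, and the derivative of $H$ cancels the term with coefficient $-1$:
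$$\partial_{z_{t,j}}F_i=-\frac n{\sqrt m}\mathbf 1_{\{\pi_t(j)=i\}}\,\varphi'(y_t-sz_{t,j}). \qquad ∎$$

### 5.2 Randomized algorithms

Give each coordinate $\nu$ of $w$ its own copy of $\mathbb R^{d_0}$, and let $u_\nu$ be a uniform unit vector in that copy. Choose the $\pi_t$ uniformly, and make all choices independent. Let $U$ have the orthonormal columns $u_\nu$. Define
$$\rho(x)=\Big(1-\sigma\Big(\frac{\|x\|^2}{2R^2}\Big)\Big)x,\qquad
\hat f_i(x)=F_i(U^\top\rho(x))+\frac{\|x\|^2}{24},\qquad\hat f=\frac1n\sum_i\hat f_i .$$
Here $R=C_1n\sqrt T$, where $C_1\ge1$ is a sufficiently large absolute constant.

**Lemma 4.** *There is an absolute constant $C_0$ such that*
$$-C_0\sqrt m\,I\preceq s\nabla^2\hat f_i\preceq\frac{C_0n}{\sqrt m}I,\qquad\|\nabla^2\hat f\|\le C_0,\qquad\hat f(0)-\inf\hat f\le28T .$$
*If $\Gamma_T<1$ at $w=U^\top\rho(x)$, then $\|\nabla\hat f(x)\|>1/24$.*

*Proof.* The map $\rho$ is the identity for $\|x\|\le R$ and vanishes for $\|x\|\ge2R$. Differentiation gives the dimension-free bounds
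$$\|\rho\|\le2R,\qquad\|D\rho\|\le C,\qquad\|D^2\rho[v,v]\|\le C\|v\|^2/R .$$
By the chain rule,
$$\nabla^2\hat f_i[v,v]=\nabla^2F_i[U^\top D\rho\,v,\,U^\top D\rho\,v]+\langle\nabla F_i,U^\top D^2\rho[v,v]\rangle+\frac{\|v\|^2}{12}.$$
The first term keeps both one-sided bounds of Lemma 3(i), up to a constant. The other two terms are at most $C\|v\|^2$ in absolute value, by the choice of $R$. The same computation with $F$ bounds $\nabla^2\hat f$. The gap bound follows from $-28T\le F\le0$.

If $\|x\|\ge R$, then $\|\nabla\hat f(x)\|\ge R/12-C\sqrt T\ge1$. If $\|x\|<R$, then $U^\top\nabla\hat f(x)=\nabla F(w)+w/12$, and Lemma 3(ii) applies. ∎

**Lemma 5.** *Let $T\ge32$, and let $d_0$ be sufficiently large in terms of $n$ and $T$. If an algorithm makes $Q\le nT/16$ queries to the $\hat f_i$, then its output satisfies $\|\nabla\hat f(x)\|>1/24$ with probability at least $3/4$.*

*Proof.* Fix the seed of the algorithm, and extend its rules arbitrarily to all answer sequences. We run it against a simulated oracle that starts in state $(1,\emptyset)$. In state $(t,S)$, the oracle handles a query $(i,x)$ in three steps.

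1. If $\pi_t(j)=i$ for some $j$, add $j$ to $S$.
2. Answer using $\hat f_i$ with the columns $u_\nu$ of all currently hidden coordinates replaced by zero.
3. If $|S|>m/2$, move to state $(t+1,\emptyset)$, or stop if $t=T$.

We call the period spent at a given $t$ *stage $t$*.

*The stages are slow.* For this estimate, extend the run beyond $Q$ queries by cycling through the indices, so that every stage ends. Since $\varphi(0)=0$, an answer in stage $t$ does not depend on $\pi_r$ for $r>t$. It depends on $\pi_t$ only through $\pi_t^{-1}(i)$.

Conditional on the past at the start of stage $t$, the distinct queries of that stage therefore draw without replacement from $n$ indices, of which $m$ are owners. The first $\lfloor n/4\rfloor$ draws contain at most $m/4$ owners in expectation. By Markov's inequality, the stage lasts more than $n/4$ queries with conditional probability at least $1/2$.

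The number of such long stages thus stochastically dominates a $\operatorname{Bin}(T,1/2)$ variable. By Chebyshev's inequality, it is less than $T/4$ with probability at most $4/T\le1/8$. Outside this event, the simulation has not stopped after $Q$ queries.

*The hidden coordinates are small.* The simulation does not use $u_\nu$ while $\nu$ is hidden. Hence, when a query point or the output $x$ is chosen, every hidden $u_\nu$ is still conditionally uniform. Chebyshev's inequality gives
$$\Pr\Big(|\langle u_\nu,\rho(x)\rangle|\ge\frac1{2\sqrt m}\ \Big|\ \text{history}\Big)\le\frac{16mR^2}{d_0}.$$
Take a union bound over the $Q+1$ points and the $T(m+1)$ coordinates. For large $d_0$, with probability at least $7/8$, every point $x$ chosen in a state $(t,S)$ satisfies $U^\top\rho(x)\in\mathcal B(t,S)$.

*The simulation is faithful.* Both favorable events occur with probability at least $3/4$. Suppose that they do. Each query is made in a state with $|S|\le m/2$. By Lemma 3(iii), $F_i$ is unchanged on $\mathcal B(t,S)$ when the coordinates still hidden after step 1 are set to zero. The simulated and true components thus agree on a neighborhood of the query point.

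By induction, the simulated and true runs coincide. Lemma 3(iii) gives $\Gamma_T=0$ at the output, and Lemma 4 completes the proof. ∎

**Theorem 3.** *Let $\bar L,\underline L>0$ and $\varepsilon^2\le\bar L\Delta/5$. Then*
$$\mathsf Q_0\ge c\Big(n+\min\big\{n\bar L,\ n\underline L,\ \sqrt{n\bar L\underline L}\big\}\frac\Delta{\varepsilon^2}\Big).$$

*Proof.* Take $x^0=0$. In both parts below, a random instance defeats the algorithm with probability at least $3/4$. By averaging, some fixed instance does so too.

We first show that $\mathsf Q_0>n/2$. Let $u_1,\dots,u_n$ be independent uniform unit vectors in separate copies of $\mathbb R^{d_0}$, and put
$$f_i(x)=\frac{\bar L}2\|x\|^2-3\varepsilon\sqrt n\,\langle u_i,x\rangle .$$
The initial gap is $9\varepsilon^2/(2\bar L)\le\Delta$. After at most $n/2$ queries, at least $n/2$ of the $u_i$ remain conditionally uniform. Except with probability $2/d_0$, each of them has squared distance at least $1/2$ from the span of the corresponding block of the output. For $d_0\ge8n$, we obtain $\|\nabla f(x)\|^2\ge9\varepsilon^2/4$ with probability at least $3/4$.

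For the second term, set
$$a=\min\{\bar L,\underline L\},\qquad b=\min\{\max\{\bar L,\underline L\},\,na\},\qquad m=\Big\lceil\frac{na}b\Big\rceil,\qquad\lambda=\frac1{C_0}\sqrt{\frac{ab}{2n}} .$$
Then $1\le m\le n$ and $na/b\le m\le2na/b$. Consequently,
$$C_0\lambda\sqrt m\le a,\qquad C_0\lambda n/\sqrt m\le b .$$
Choose $s=1$ if $\bar L\ge\underline L$, and $s=-1$ otherwise. Let
$$r=\frac{24\varepsilon}\lambda,\qquad T=\Big\lfloor\frac\Delta{28\lambda r^2}\Big\rfloor .$$

If $T\ge32$, use $f_i(x)=\lambda r^2\hat f_i(x/r)$. By Lemma 4, these functions satisfy Assumption 1. By Lemma 5,
$$\mathsf Q_0>\frac{nT}{16}\ge c\sqrt{nab}\,\frac\Delta{\varepsilon^2}.$$
If $T<32$, then $\sqrt{nab}\,\Delta/\varepsilon^2\le Cn$, and the first part suffices. Finally, $\sqrt{nab}$ equals the minimum in the statement. ∎

### 5.3 Optimal complexity

Define
$$\Lambda_0=\min\big\{n\bar L,\sqrt{n\bar L\underline L}\big\},\qquad\Lambda_{\rm reg}=\sqrt{n(\bar L+\underline L)(\underline L+\alpha)} .$$

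**Theorem 4.** *Let $0\le\alpha\le\bar L$ and $\varepsilon^2\le\bar L\Delta/10$.*

*(i) If $\underline L\ge\bar L/n$, then*
$$c\Big(n+\frac{\Lambda_0\Delta}{\varepsilon^2}\Big)\le\mathsf Q_0\le C\Big(n\log(2n)+\frac{\Lambda_0\Delta}{\varepsilon^2}\Big).$$
*For $\underline L\ge\bar L$, the logarithm can be omitted.*

*(ii) If $\underline L+\alpha\ge\bar L/n$, then*
$$c\Big(n+\frac{\Lambda_{\rm reg}\Delta}{\varepsilon^2}\Big)\le\mathsf Q_{\rm reg}\le C\Big(n\log(2n)+\frac{\Lambda_{\rm reg}\Delta}{\varepsilon^2}\Big).$$

*Proof.* For the upper bounds, return a uniformly random iterate from the range averaged in Theorem 1 or Theorem 2. Choose $K$ so that its expected squared residual is at most $\varepsilon^2/4$. Abort if the query count would exceed four times the bound on its expectation. Two applications of Markov's inequality give success probability at least $1/2$ within a fixed budget.

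(i) If $\underline L\ge\bar L$, use Theorem 1 with $M=1$ and $K=\lceil24\bar L\Delta/\varepsilon^2\rceil$. In this case $B\bar L\le C\Lambda_0$. If $\bar L/n\le\underline L\le\bar L$, use Theorem 2 with $\alpha=0$. In this case $\max\{W,\sqrt{nW\tau}\}\le2\Lambda_0$. The lower bound is Theorem 3, because $n\underline L\ge\sqrt{n\bar L\underline L}$.

(ii) The hypothesis gives $W\le2n\tau$. Thus $W\le\sqrt2\,\Lambda_{\rm reg}$, and Theorem 2 proves the upper bound.

For the lower bound, let $\tilde f_i$ be the instances of Theorem 3 with constants $(W/2,\tau/2)$. Put
$$h(x)=\frac{\underline L-\alpha}4\|x\|^2,\qquad f_i=\tilde f_i-h .$$
Then $h$ is $\alpha$-weakly convex, and
$$-\underline LI\preceq\nabla^2f_i\preceq\frac{\bar L+\alpha}2I\preceq\bar LI .$$
The objective is the average of the $\tilde f_i$, and queries to $f_i$ and $\tilde f_i$ are equivalent. Theorem 3 therefore applies, with coefficient
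$$\tfrac12\min\{n\tau,\sqrt{nW\tau}\}\ge\Lambda_{\rm reg}/(2\sqrt2). \qquad ∎$$

**Corollary 1.** *Let $\varepsilon^2\le\bar L\Delta/10$. Over all objectives $\frac{\bar L}2\|x\|^2-\frac1n\sum_ig_i(x)$ with differentiable convex $g_i$ and initial gap at most $\Delta$, the optimal query complexity is $\Theta(n\bar L\Delta\varepsilon^{-2})$.*

*Proof.* For the lower bound, apply Theorem 4(i) with $\underline L=n\bar L$, and put $g_i=\frac{\bar L}2\|\cdot\|^2-f_i$. For the upper bound, a gradient step of size $1/\bar L$ decreases $f$ by at least $\|\nabla f\|^2/(2\bar L)$. ∎

Thus incremental majorization methods such as MISO [16] cannot improve on the worst case of their batch versions using quadratic upper bounds alone.

**Remark 2.** By Lemma 4, the chain instances used in Theorem 4(i) have an average whose gradient is $O(\Lambda_0/n)$-Lipschitz. The lower bound therefore persists under this much stronger promise on $f$, and gradient descent then attains it. It also persists when queries return derivatives of all orders, because the simulation in Lemma 5 agrees with the true component on a neighborhood.

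**Remark 3.** When $\underline L\gg\bar L$, the stationarity measure matters for regularized problems. For the Euclidean kernel, Theorem 1 reaches $6\bar L\,\mathcal E(x)\le\varepsilon^2$ with $O(n+\Lambda_0\Delta\varepsilon^{-2})$ queries. Reaching $\operatorname{dist}(0,\partial\Phi(x))\le\varepsilon$ requires $\Omega(\sqrt n\,\underline L\Delta\varepsilon^{-2})$ queries, already for a Tikhonov regularizer.

## 6 Conclusion

We determined how upper curvature, lower curvature and weak convexity enter the optimal cost of variance reduction. Without a regularizer, the geometric mean $\sqrt{\bar L\underline L}$ replaces the Lipschitz constant throughout the range $1/n\le\underline L/\bar L\le n$. Above this range, gradient descent is optimal. With a regularizer, the effective constant is $\sqrt{(\bar L+\underline L)(\underline L+\alpha)}$.

These are worst-case results for the class in Assumption 1, and the hard instances are not tensor decompositions. We have not treated curvature bounds that hold only block by block, or the nearly convex range $\underline L+\alpha<\bar L/n$, where the accelerated method of [9] applies. The sharp dependence on $M$ and the removal of the additive logarithm are also left open.
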